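# The number of incident waves in planar phaseless inverse scattering with a background

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a potential in the two-dimensional Schrödinger equation from the differential cross section of its sum with a known, well separated background. The energy $E=\kappa^2$ is large, and only finitely many incident directions are used. The unknown potential is supported in a disc of radius $r$, or in a convex set between this disc and a strip of width $2r$ aimed at the background. The background has a single point singularity of power type, and the unknown is complex-valued and smoother than the background. We show that the threshold for stable recovery up to the diffraction limit is $(4/\pi)\kappa r$ incident directions. With a smaller constant, every choice of directions leaves a potential of polynomial size whose effect on the data is $O(\kappa^{-\infty})$, even if phases are measured. With any larger constant, an explicit non-uniform choice gives a Lipschitz estimate, up to a small remainder, without phases. Equispaced directions are not optimal, and in the case of the disc they need a strictly larger constant without phases than with them. Multiple scattering is included throughout.

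**Keywords:** Schrödinger equation, phaseless inverse scattering, background scatterer, Ewald circles, sampling, lower bounds

**AMS subject classification:** 35J10, 35P25, 35R30, 81U40, 94A20

## 1 Introduction

A scattering experiment usually records intensities, and each incident direction costs one exposure. A known scatterer placed beside the unknown one can make up for the missing phases. This paper determines how many exposures are then needed.

We consider the equation
$$-\Delta\psi+(v+w)\psi=\kappa^2\psi,\qquad x\in\mathbb R^2, \tag{1.1}$$
where $v$ is unknown and $w$ is a known background. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $e(\theta)=(\cos\theta,\sin\theta)$ and $e'=de/d\theta$. We write the incident wave vector as $\kappa e(\theta)$ and the outgoing one as $-\kappa e(\varphi)$. In the Born approximation, the scattering amplitude $f[V](\theta,\varphi)$ of a potential $V$ equals $\widehat V(p(\theta,\varphi))$, where
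$$\widehat V(p)=(2\pi)^{-2}\int e^{ip\cdot x}V(x)\,dx,\qquad p(\theta,\varphi)=\kappa\,(e(\theta)+e(\varphi)). \tag{1.2}$$
Thus one incident direction probes the *Ewald circle* $p(\theta,\mathbb T)$. These circles fill the disc $|p|\le2\kappa$, which defines the diffraction limit. Up to a known factor, the differential cross section is $\sigma[V]=|f[V]|^2$.

Hohage, Novikov and Sivkin [7], continuing [1, 10, 11], reconstruct $v$ approximately from the single function $\sigma[v+w]$, whereas [1] needed three such functions. Their theorems use a continuum of incident directions. Their computations use equispaced directions, and the resulting gaps between the Ewald circles are a central numerical difficulty [7, Sections 4.1 and 4.3]. This raises the question of how much further the data can be reduced.

**Problem 1.** *(A) Find the least number of incident directions for which $\sigma[v+w]$ stably determines $\widehat v$ up to the diffraction limit.*

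*(B) Decide whether equispaced directions attain this number.*

We work under the assumptions of Section 2.1. In brief, $v$ is complex-valued and lies in a disc of radius $r$ or in a suitable convex set of width $2r$. The background is separated from $v$ as in [7], is singular at one point only, and is rougher than $v$. As $\kappa\to\infty$, our results are as follows.

* The threshold in Problem 1(A) is
$$\frac4\pi\,\kappa r=4\cdot\frac{\text{width of the support}}{\text{wavelength}}. \tag{1.3}$$
The lower bound allows phased data at all outgoing directions. The upper bound uses $O(\kappa^2)$ intensities. See Theorems 3.1 and 3.3.
* The answer to Problem 1(B) is negative. For a disc and equispaced directions, the threshold with phases is $\sqrt2\,\kappa r$. Without phases, at least $2\kappa rL/(L+r)$ directions are needed, where $L>3r$ is the distance from the centre of the disc to the singular point. Any constant above $2$ in front of $\kappa r$ suffices. See Theorem 3.4.
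* For real $v$ and $w$, the threshold for the Lipschitz estimate is half of (1.3). See Theorem 3.5.

The customary number of incident waves is about $2\kappa r$. It comes from counting the angular harmonics that reach the disc; see Bucci and Isernia [5]. Finitely many measurements have also been studied for finite-dimensional classes of unknowns [3]. Wang and Liao [15] treat phaseless near-field data at fixed frequency as the noise tends to zero. Novikov and Xu [12] give examples of non-uniqueness for the phaseless Fourier transform when the separation condition fails. We know of no earlier sharp constant in Problem 1(A), even with phases and in the Born approximation.

Several of our tools come from sampling theory. Unnikrishnan and Vetterli [14] characterized sampling on two families of parallel lines, and the factor $\sqrt2$ appears in their Example 2.1. We pass from circles to lines by Beurling's method of weak limits [4], which was applied to curves in [8]. Necessary density conditions by dimension counting go back to Landau [9]. For semiclassical sampling in linear inverse problems, see [13]. The separation of the cross term by its support is taken from [11]. The new steps are the extremal problem that produces $4/\pi$ (Lemma 3.2), and the construction of potentials that stay invisible to all orders of multiple scattering.

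Section 2 contains the assumptions and some known facts. The results are stated in Section 3, the examples are constructed in Section 4, and Section 5 concludes. The remaining proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Assumptions and definitions

Let $D,\Omega\subset\mathbb R^2$ be bounded, open and convex, and suppose that
$$0\in\Omega,\qquad \operatorname{dist}(D,\Omega)>\operatorname{diam}D,\qquad B\subset D\subset\{|x_2|<r\}. \tag{2.1}$$
Here $B$ is the open disc of radius $r$ centred at $z=(L,0)$, $L>0$. It follows that $L>3r$. Put $R=\operatorname{diam}(D\cup\Omega)$.

The background $w$ is bounded and supported in $\Omega$, and satisfies
$$|p|^\beta\,\widehat w(p)\to c_w\ne0\quad\text{as }|p|\to\infty,\qquad\text{for some }\beta>2. \tag{2.2}$$
With $\langle p\rangle=(1+|p|^2)^{1/2}$, the unknown belongs to the class
$$\mathcal V=\{v:\ \operatorname{supp}v\subset D,\ |\widehat v(p)|\le N\langle p\rangle^{-m}\},\qquad m>\beta,\ N>0. \tag{2.3}$$
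This decay follows from the $W^{m,1}$ bound used in [7]. Conditions (2.1)–(2.3) are assumed in all our theorems. Where stated, we also assume that
$$w\in C^\infty(\mathbb R^2\setminus\{0\}). \tag{2.4}$$

The backgrounds $|x|^\nu K_\nu(|x|)(q*q)(x)$ of [2, Lemma 1], with $q$ smooth, satisfy (2.2) and (2.4), with $\beta=2+2\nu$. The Wendland function of [7, (5.6)], centred at $0$, satisfies (2.2) with $\beta=5$: its term $|x|^3$ gives the limit, and its edge contributes $O(|p|^{-11/2})$. It does not satisfy (2.4).

A *scheme* is a family of finite sets $\Theta_\kappa\subset\mathbb T$ of incident directions. Put $M_\kappa=\#\Theta_\kappa$ and
$$\mathcal M_\kappa=\{(\theta,\ \theta+\pi+2\pi j/M'_\kappa):\ \theta\in\Theta_\kappa,\ j\in\mathbb Z\},\qquad M'_\kappa=\lceil3R\kappa\rceil .$$
For equispaced $\Theta_\kappa$, this grid has the form [7, (4.3)]. A quantity is *negligible*, or $O(\kappa^{-\infty})$, if it is $O(\kappa^{-n})$ for every $n$.

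A scheme is **resolving** if, for each $\tau\in(0,1)$, there is $C$ such that for all large $\kappa$ and all $v_1,v_2\in\mathcal V$,
$$\sup_{|p|\le2\tau\kappa}|\widehat v_1-\widehat v_2|\le C\max_{\mathcal M_\kappa}\,\langle p(\theta,\varphi)\rangle^\beta\,\big|\sigma[v_1+w]-\sigma[v_2+w]\big|+C\kappa^{-m-1/2}. \tag{2.5}$$

A scheme is **blind** if there are $\tau<1$, $c>0$, a sequence $\kappa\to\infty$ and $v_1,v_2\in\mathcal V$ depending on $\kappa$ such that
$$\sup_{|p|\le2\tau\kappa}|\widehat v_1-\widehat v_2|\ge c\kappa^{-m},\qquad \sup_{\Theta_\kappa\times\mathbb T}\big|\sigma[v_1+w]-\sigma[v_2+w]\big|=O(\kappa^{-\infty}). \tag{2.6}$$

The same terms *with phases* mean that the data term is replaced by $|f[v_1+w]-f[v_2+w]|$, without a weight.

At frequencies comparable to $\kappa$, the a priori bound in (2.3) is of order $\kappa^{-m}$. Hence, for a blind scheme, no method improves on the order of this bound if the noise level is any fixed power of $\kappa^{-1}$. For a resolving scheme, every element of $\mathcal V$ that fits the data well enough does improve on it.

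### 2.2 Direct scattering

Let $G(x)=-\frac i4H_0^{(1)}(\kappa|x|)$. The scattering solution and amplitude of $V$ are defined by
$$\psi_\theta[V]=e^{i\kappa x\cdot e(\theta)}+G*(V\psi_\theta[V]),\qquad f[V](\theta,\varphi)=(2\pi)^{-2}\int e^{i\kappa x\cdot e(\varphi)}\,V\psi_\theta[V]\,dx. \tag{2.7}$$
On $D\cup\Omega$ we may replace $G$ by $G_0=G\,1_{\{|x|\le R\}}$. Since $|G(x)|\le C(\kappa|x|)^{-1/2}$, we have $\|G_0\|_{L^1}\le C\kappa^{-1/2}$. So for bounded $V$ and large $\kappa$, the equation is solved by a Neumann series in $L^\infty(D\cup\Omega)$. The symmetry of $G$ gives reciprocity, $f[V](\theta,\varphi)=f[V](\varphi,\theta)$, and the standard identity
$$(f[V_1]-f[V_2])(\theta,\varphi)=(2\pi)^{-2}\int(V_1-V_2)\,\psi_\theta[V_1]\,\psi_\varphi[V_2]\,dx. \tag{2.8}$$

**Lemma 2.1.** *Let $v_1,v_2\in\mathcal V$, $V_j=v_j+w$, $h=v_1-v_2$, $U=(V_1+V_2)/2$ and $p=p(\theta,\varphi)$. For large $\kappa$, uniformly in the potentials and the angles,*
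$$|f[V_j]-\widehat V_j(p)|\le C\kappa^{-1/2}\langle p\rangle^{-\beta},\qquad |f[V_1]-f[V_2]-\widehat h(p)|\le C\kappa^{-1/2}\|\widehat h\|_\infty, \tag{2.9}$$
$$\langle p\rangle^\beta\Big|\sigma[V_1]-\sigma[V_2]-2\operatorname{Re}\big(\widehat h(p)\overline{\widehat U(p)}\big)\Big|\le C\kappa^{-1/2}\|\widehat h\|_\infty. \tag{2.10}$$

*Proof.* Put $\|u\|_\beta=\sup\langle p\rangle^\beta|\widehat u|$. Since $\beta>2$, we have $\|u_1u_2\|_\beta\le C\|u_1\|_\beta\|u_2\|_\beta$ and $\|\widehat u\|_{L^1}\le C\|u\|_\beta$.

Convolution with $g=e^{-i\kappa x\cdot e(\theta)}G_0$ has norm $O(\kappa^{-1/2})$ for $\|\cdot\|_\beta$. Hence $u=g*V_j+g*(V_ju)$ has a solution with $\|u\|_\beta\le C\kappa^{-1/2}$, and $\psi_\theta[V_j]=e^{i\kappa x\cdot e(\theta)}(1+u)$ on $D\cup\Omega$. Substitution in (2.7) and (2.8) gives (2.9). Then (2.10) follows from $|f_1|^2-|f_2|^2=\operatorname{Re}\big((f_1-f_2)\overline{(f_1+f_2)}\big)$. ∎

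In particular, a resolving scheme is resolving with phases, and a scheme that is blind with phases is blind.

### 2.3 Known facts on band-limited functions

A function has *spectrum in $K$* if it is the Fourier transform of a distribution supported in $K$. We use two classical facts.

* A sequence with spectra in a fixed compact set and a common polynomial bound has a locally uniformly convergent subsequence. The limit has spectrum in the same set.
* A bounded function on $\mathbb R$ with spectrum in $[-R,R]$ is zero if it vanishes on an arithmetic progression of step less than $\pi/R$.

For $e(\theta)\ne\pm e(\varphi)$, define the parallelogram
$$\Pi(\theta,\varphi;a,b)=\{x:\ |x\cdot e'(\theta)|\le a,\ |x\cdot e'(\varphi)|\le b\}.$$
The next lemma is a version of [14, Theorem 2.4] for bounded functions.

**Lemma 2.2.** *Let $K=-K$ be compact and convex, let $a,b>0$, and suppose that $\Pi(\theta,\varphi;a,b)\not\subset K$. Let $F$ be bounded with spectrum in $K$. If $F(se'(\theta)+te'(\varphi))=0$ whenever $s\in s_0+\frac\pi a\mathbb Z$ or $t\in t_0+\frac\pi b\mathbb Z$, then $F=0$.*

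*Proof.* In the variables $(s,t)$, the function $F$ is entire and bounded by $Ce^{H(\operatorname{Im}s,\operatorname{Im}t)}$. Here $H$ is the support function of the image of $K$ under $x\mapsto(x\cdot e'(\theta),x\cdot e'(\varphi))$.

The quotient $F_1=F/(\sin a(s-s_0)\sin b(t-t_0))$ is entire. The maximum principle on small discs around the zeros of the sines gives
$$|F_1|\le C\exp\big(H(\operatorname{Im}s,\operatorname{Im}t)-a|\operatorname{Im}s|-b|\operatorname{Im}t|\big).$$
By assumption there is $y\in\mathbb R^2$ with $H(\pm y)<a|y_1|+b|y_2|$. For real $(s,t)$, the entire function $\zeta\mapsto F_1((s,t)+\zeta y)$ is therefore $O(e^{-c|\operatorname{Im}\zeta|})$. It vanishes by Liouville's theorem. ∎

### 2.4 Known facts on wave front sets

Consider families $u=u_\kappa$ that are bounded on compact sets by powers of $\kappa$. A point $(x,\xi)\in\mathbb R^2\times\mathbb R^2$ lies outside the semiclassical wave front set $\operatorname{WF}(u)$ if, for some $\chi\in C_c^\infty$ with $\chi(x)\neq0$, the integral $\int\chi u\,e^{-i\kappa y\cdot\xi'}dy$ is negligible uniformly for $\xi'$ near $\xi$. See [16, Section 8.4]. The following properties are standard.

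* **(W1)** Multiplication by a fixed function that is smooth near $x$ adds no point above $x$. Multiplication by $e^{i\kappa x\cdot\xi_\kappa}$, with $\xi_\kappa\to\xi_*$, shifts $\xi$ by $\xi_*$.
* **(W2)** Let $u_1$ be globally bounded by a power of $\kappa$, with $\widehat u_1$ supported in $|p|\le C\kappa$, and let $u_2$ have fixed compact support. If no $(x,\xi)\in\operatorname{WF}(u_2)$ has $(x,-\xi)\in\operatorname{WF}(u_1)$, then $\int u_1u_2$ is negligible.
* **(W3)** If $u$ has fixed compact support, then
$$\operatorname{WF}(G*u)\subset\operatorname{WF}(u)\cup\{(x+t\xi,\xi):\ (x,\xi)\in\operatorname{WF}(u),\ |\xi|=1,\ t\ge0\}.$$

Property (W3) expresses that $G$ is outgoing. Away from $|p|=\kappa$, the multiplier $(\kappa^2-|p|^2+i0)^{-1}$ is a smooth semiclassical symbol. Near this circle, one writes it as $-i\kappa^{-1}\int_0^\infty e^{it(\kappa^2-|p|^2)/\kappa}dt$ and uses non-stationary phase.

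To prove negligibility uniformly in a parameter from a compact set, it suffices to treat sequences along which the parameter converges. We do this without further comment.

## 3 Main results

### 3.1 The case of arbitrary directions

**Theorem 3.1.** *Assume (2.1)–(2.4). Every scheme with*
$$\liminf_{\kappa\to\infty}M_\kappa/\kappa<4r/\pi$$
*is blind, even with phases. One can take $v_2=0$ and $v_1\in C_c^\infty(B)$.*

The proof is in Section 4.3. The constant comes from the following lemma, which is proved in Appendix A.

**Lemma 3.2.** *Let $a\ge0$ be a measurable function on a set $\mathcal L\subset\mathbb T$ of full measure, with $\int a<4r$. Then there are $\theta_0,\varphi_0\in\mathcal L$ such that*
$$0<\operatorname{dist}(\theta_0,\varphi_0)<2\pi/3,\qquad \Pi(\theta_0,\varphi_0;a(\theta_0),a(\varphi_0))\subset\{|x|<r\}. \tag{3.1}$$

The bound $2\pi/3$ means that $|p(\theta_0,\varphi_0)|>\kappa$. This is what will suppress repeated scattering by the example.

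Let $a$ be positive and continuous on $\mathbb T$. A scheme has *profile* $a$ if consecutive points $\theta<\theta'$ of $\Theta_\kappa$ satisfy $\kappa(\theta'-\theta)=\pi/a(\theta)+o(1)$, uniformly. In that case $M_\kappa/\kappa\to\pi^{-1}\int a$.

**Theorem 3.3.** *Assume (2.1)–(2.3). Every scheme with a profile satisfying $a(\theta)>r|\cos\theta|$ for all $\theta$ is resolving.*

The proof is in Appendix B. For an explicit scheme, fix $\eta>0$ and take $a=r|\cos\theta|+\eta$. Let $M_\kappa$ be an even integer nearest to $(4r/\pi+2\eta)\kappa$, and define the directions by
$$\int_0^{\theta_j}a=\frac j{M_\kappa}\int_0^{2\pi}a,\qquad 0\le j<M_\kappa. \tag{3.2}$$
Since $\eta$ is arbitrary, the constant in Theorem 3.1 is sharp. In the limiting case $\eta=0$, the transverse components $\kappa\sin\theta_j$ of the wave vectors are equispaced, with step about $\pi/r$.

Theorem 3.1 also covers directions chosen adaptively from noisy data. Run the adaptive rule on the data of $w$ alone, and apply the theorem to the directions it selects. The same data then fit $w+v_1$ up to a negligible error.

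### 3.2 The case of equispaced directions

**Theorem 3.4.** *Assume (2.1)–(2.4). Let $\Theta_\kappa=(2\pi/M_\kappa)\mathbb Z$, with $M_\kappa/\kappa\to\mu\in(0,\infty)$.*

*(a) If $D=B$, the scheme is resolving with phases for $\mu>\sqrt2\,r$, and blind with phases for $\mu<\sqrt2\,r$.*

*(b) Without phases, the scheme is resolving for $\mu>2r$, and blind for $\mu<2rL/(L+r)$.*

The negative statements are proved in Sections 4.3 and 4.4, and the positive ones in Appendix B.

Since $L>3r$, we have $2L/(L+r)>3/2>\sqrt2$. So for the disc, losing the phase raises the number of equispaced directions required, at every admissible distance of the background. By Section 3.1, it does not raise the threshold for well chosen directions. As $L/r\to\infty$, the equispaced grid needs $\pi/2$ times as many exposures as the optimal one.

### 3.3 More general backgrounds and real potentials

**Theorem 3.5.** *Assume (2.1)–(2.3) only.*

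*(a) No scheme with $\liminf M_\kappa/\kappa<4r/\pi$ is resolving.*

*(b) Let $w$ be real, and require (2.5) only for real $v_1,v_2$. Then no scheme with $\liminf M_\kappa/\kappa<2r/\pi$ is resolving. The points of (3.2) in $[0,\pi)$ form a resolving scheme, with $(2r/\pi+\eta+o(1))\kappa$ directions.*

The proof is in Appendix C.

## 4 Construction of the examples

We write $\psi_\theta=\psi_\theta[w]$. Sections 4.1–4.3 use only that $w$ is bounded, supported in $\Omega$ and satisfies (2.4). In particular, they apply to $w=0$.

### 4.1 The field of the background

**Lemma 4.1.** *If $\theta=\theta_\kappa\to\theta_*$, then $\operatorname{WF}(\psi_\theta)$ and $\operatorname{WF}(w\psi_\theta)$ lie in*
$$\Lambda(\theta_*)=\{\xi=e(\theta_*)\}\cup\{x=0\}\cup\{x\ne0,\ \xi=x/|x|\}.$$

*Proof.* This closed set contains the wave front set of the incident wave. By (W1) and (W3), the property of having wave front set in $\Lambda(\theta_*)$ is preserved by multiplication by $w$ and by the subsequent convolution with $G$. So it holds for each term of the Born series. The remainder after $n$ terms is locally $O(\kappa^{-n/2})$, and $n$ is arbitrary. ∎

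**Lemma 4.2.** *Let $(\Delta+\kappa^2)u=0$ and $|u|\le1$ near the disc $|x-z|\le2r$. Then there is $g$ with $\|g\|_\infty\le C\kappa^2$ such that, uniformly in $u$,*
$$u(x)=\int_{\mathbb T}g(\theta')e^{i\kappa x\cdot e(\theta')}d\theta'+O(\kappa^{-\infty}),\qquad x\in B. \tag{4.1}$$

*Proof.* In polar coordinates about $z$, write $u=\sum u_nJ_{|n|}(\kappa\rho)e^{in\vartheta}$. Then $|u_nJ_{|n|}(t)|\le1$ for $0\le t\le2\kappa r$. We use the standard bounds $J_n(n)\ge c(1+n)^{-1/3}$ and $0<J_{n+1}(t)\le J_n(t)$ for $0<t\le n$; see [6, Chapter 10].

For $|n|\le2\kappa r$, the choice $t=|n|$ gives $|u_n|\le C\kappa^{1/3}$. By Bessel's integral, the sum of these terms is an integral as in (4.1).

For $n>2\kappa r$ and $0<t\le3\kappa r/2$, we have
$$tJ_n'/J_n=n-tJ_{n+1}/J_n\ge n/4 .$$
Hence $J_n(\kappa\rho)\le(2/3)^{n/4}J_n(3\kappa r/2)$ for $\rho\le r$. The terms with $|n|>2\kappa r$ therefore have an exponentially small sum. ∎

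Call a polynomially bounded family $s$ supported in $B$ *silent* if $\widehat s$ is negligible on the circle $|p|=\kappa$. Lemma 4.2 shows that
$$s\text{ silent}\ \Longrightarrow\ \int s\,u=O(\kappa^{-\infty})\quad\text{for }u=\psi_\varphi\text{ and for }u=G(\cdot-y),\ y\in\Omega, \tag{4.2}$$
uniformly in $\varphi$ and $y$.

### 4.2 Potentials supported where two beams cross

Let $0<\operatorname{dist}(\theta_0,\varphi_0)<2\pi/3$ and $\xi_0=e(\theta_0)+e(\varphi_0)$, so that $1<|\xi_0|<2$. Take disjoint closed arcs $I,J$ centred at $\theta_0,\varphi_0$, so short that
$$e(I)+e(J)\subset\{|\xi-\xi_0|\le\rho_0\},\qquad |\xi_0|-\rho_0>1. \tag{4.3}$$
A non-zero sum of two unit vectors determines them up to order. The map $p$ is a diffeomorphism of $I\times J$ onto a subset of $\{|p|\le2\tau\kappa\}$, for some $\tau<1$.

Let $S\subset\mathbb R^2$ be a compact set such that
$$Z:=\{x:\ (x\cdot e'(\theta),x\cdot e'(\varphi))\in S\text{ for some }(\theta,\varphi)\in I\times J\}\subset B. \tag{4.4}$$
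Fix smooth cut-offs $0\le\zeta_1,\zeta_2\le1$, supported in the interiors of $I,J$ and equal to $1$ near $\theta_0,\varphi_0$. We consider finite sums
$$T(\theta,\varphi)=\zeta_1(\theta)\zeta_2(\varphi)\sum_{\lambda\in\kappa S}c_\lambda e^{i(\lambda_1\theta+\lambda_2\varphi)},\qquad \sum|c_\lambda|\le\kappa^C,\qquad \sup|T|=1, \tag{4.5}$$
extended by zero to $\mathbb T^2$. Define
$$h_0(x)=\kappa^2\iint e^{-ix\cdot p(\theta,\varphi)}\,T(\theta,\varphi)\,|\sin(\theta-\varphi)|\,d\theta\,d\varphi .$$
Then $\widehat h_0$ is supported in $p(I\times J)$, and
$$\widehat h_0(p(\theta,\varphi))=T(\theta,\varphi)+T(\varphi,\theta)\qquad\text{on }\mathbb T^2. \tag{4.6}$$

The phase of the term with index $\lambda$ has gradient $\lambda-\kappa(x\cdot e'(\theta),x\cdot e'(\varphi))$ in $(\theta,\varphi)$. Outside a neighbourhood of $Z$, this gradient has length at least $c\kappa(1+|x|)$. Take $\chi\in C_c^\infty(B)$ equal to $1$ near $Z$, and put $h=\chi h_0$. Integration by parts shows that $h-h_0$ is negligible in every Schwartz seminorm. Non-stationary phase in $(x,\theta,\varphi)$ also gives
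$$\operatorname{WF}(h_0)\subset\{(x,-e(\theta')-e(\varphi')):\ \theta'\in\operatorname{supp}\zeta_1,\ \varphi'\in\operatorname{supp}\zeta_2,\ (x\cdot e'(\theta'),x\cdot e'(\varphi'))\in S\}. \tag{4.7}$$
For a small fixed $\varepsilon>0$ and large $\kappa$, we obtain
$$v:=\varepsilon\kappa^{-m}h\in\mathcal V,\qquad \sup_{|p|\le2\tau\kappa}|\widehat v|\ge\tfrac12\varepsilon\kappa^{-m},\qquad\|\widehat v\|_\infty\le2\varepsilon\kappa^{-m}. \tag{4.8}$$

**Lemma 4.3.** *Suppose that $G*(h\psi_\theta)$ is negligible on $\Omega$, uniformly for $\theta\in\Theta_\kappa$. Then, uniformly on $\Theta_\kappa\times\mathbb T$,*
$$f[w\pm v](\theta,\varphi)=f[w](\theta,\varphi)\pm(2\pi)^{-2}\int v\,\psi_\theta\psi_\varphi\,dx+O(\kappa^{-\infty}).$$

*Proof.* It suffices to treat the plus sign. Put $s_1=v\psi_\theta$ and $s_{n+1}=v\,(G_0*s_n)$. Then $\|s_{n+1}\|_\infty=O(\kappa^{-n/2})$.

In the definition of $s_n$, replace $h$ by $h_0$, and replace $\psi_\theta$ by the integral in (4.1). This changes $s_n$ negligibly in $L^1$. By (4.3), the Fourier transform of the modified function is supported in
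$$|p|\ge\kappa\big(n(|\xi_0|-\rho_0)-1\big).$$
For $n\ge2$ the right side exceeds $\kappa$, so $s_n$ is silent. By (4.2) and the hypothesis, $w\,(G*s_n)$ is negligible for every $n\ge1$.

Insert $\psi_\theta+\sum_{n\le k}G*s_n$ in the integral equation (2.7) for $w+v$. The residual on $D\cup\Omega$ is
$$-G*s_{k+1}-G*\Big(w\sum_{n\le k}G*s_n\Big)=O(\kappa^{-k/2}).$$
Hence this function differs from $\psi_\theta[w+v]$ by $O(\kappa^{-k/2})$, and (2.8) gives
$$f[w+v]-f[w]=(2\pi)^{-2}\sum_{n\le k+1}\int s_n\psi_\varphi\,dx+O(\kappa^{-k/2}).$$
The terms with $n\ge2$ are negligible by (4.2), and $k$ is arbitrary. ∎

### 4.3 Invisible potentials: proof of Theorem 3.1

Pass to a sequence along which $\frac\pi\kappa\sum_{\theta\in\Theta_\kappa}\delta_\theta$ converges weakly to a measure $\nu$ with $\nu(\mathbb T)<4r$. The limit
$$a(\theta)=\lim_{\delta\to0}\nu([\theta-\delta,\theta+\delta])/(2\delta)$$
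exists and is finite almost everywhere, and $\int a\le\nu(\mathbb T)$. Lemma 3.2 gives two points $\theta_0,\varphi_0$ where this limit exists and (3.1) holds.

**Choice of $S$.** Choose $\eta>0$, $a_1>a(\theta_0)+\eta$ and $a_2>a(\varphi_0)+\eta$ such that $\Pi(\theta_0,\varphi_0;a_1,a_2)\subset\{|x|<r\}$. Let $S=S_1\times S_2$, where
$$S_1=\{t:\ |t-z\cdot e'(\theta_0)|\le a_1,\ |t|\ge\eta\},\qquad S_2=\{t:\ |t-z\cdot e'(\varphi_0)|\le a_2,\ |t|\ge\eta\}.$$
The gap at $t=0$ keeps the beams off the rays coming from the singularity of $w$. We have $|S_1|\ge2a_1-2\eta>2a(\theta_0)$, and likewise for $S_2$. Choose $\gamma\in(0,1)$ with $\gamma|S_1|>2a(\theta_0)$ and $\gamma|S_2|>2a(\varphi_0)$.

Let $I,J$ have length $2\delta$. For small $\delta$, conditions (4.3) and (4.4) hold, and
$$\nu(I)<\gamma\delta|S_1|,\qquad \nu(J)<\gamma\delta|S_2|. \tag{4.9}$$
Take $\zeta_1,\zeta_2$ equal to $1$ on the concentric arcs of length $2\gamma\delta$.

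**Choice of $T$.** Let $g_\theta$ be a density representing $\psi_\theta$ as in (4.1). The exponential sums $P_1$ with frequencies in $\kappa S_1\cap\frac\pi{\gamma\delta}\mathbb Z$ form a space of dimension $\kappa\gamma\delta|S_1|/\pi+O(1)$. Since $I$ is closed, $\#(\Theta_\kappa\cap I)\le\kappa(\nu(I)+o(1))/\pi$. By (4.9), for large $\kappa$ there is $P_1\ne0$ such that $T_1=\zeta_1P_1$ satisfies
$$\int T_1\,g_\theta=0\qquad\text{for all }\theta\in\Theta_\kappa\cap I. \tag{4.10}$$
Normalize $\sup|P_1|=1$. As $P_1$ has period $2\gamma\delta$, its coefficients are bounded by $1$, and $\sup|T_1|=1$. Construct $T_2$ on $J$ in the same way. Then $T(\theta,\varphi)=T_1(\theta)T_2(\varphi)$ has the form (4.5).

**The sources $h\psi_\theta$, $\theta\in\Theta_\kappa$, are silent.** By (4.1) and (4.6),
$$\widehat{h\psi_\theta}(\kappa e(\varphi))=T_2(\varphi)\int T_1g_\theta+T_1(\varphi)\int T_2g_\theta+O(\kappa^{-\infty}).$$
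This is negligible if $\varphi\notin I\cup J$. By symmetry, it remains to consider $\varphi\in J$, where $T_1(\varphi)=0$. If $\theta\in I$, we use (4.10).

Suppose that $\theta\notin I$, with $\theta\to\theta_*$ and $\varphi\to\varphi_*\in J$. Apply (W2) to $h_0$ and $\chi\psi_\theta e^{i\kappa x\cdot e(\varphi)}$. A non-negligible integral would require $(x,\xi)\in\Lambda(\theta_*)$ with $x\in B$, and $\theta',\varphi'$ as in (4.7), such that
$$\xi+e(\varphi_*)=e(\theta')+e(\varphi').$$
Here $|\xi|=1$ and $\varphi_*\notin I$, so $\xi=e(\theta')$. The case $\xi=e(\theta_*)$ is impossible, since $\theta_*\notin\operatorname{supp}\zeta_1$. The case $\xi=x/|x|$ is impossible, since it gives $x\cdot e'(\theta')=0\notin S_1$. Thus $h\psi_\theta$ is silent.

By (4.2), Lemma 4.3 applies, and the integral in its conclusion is negligible. Hence $f[w+v]-f[w]=O(\kappa^{-\infty})$ on $\Theta_\kappa\times\mathbb T$. Together with (4.8), this proves Theorem 3.1. ∎

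The bound $\nu(\mathbb T)<4r$ served only to obtain (3.1). For equispaced directions, $a\equiv\mu/2$. If $\theta_0$ and $\varphi_0$ are perpendicular, the parallelogram in (3.1) is a square of circumradius $\mu/\sqrt2$. So the same argument proves the negative part of Theorem 3.4(a).

### 4.4 Twin potentials: the negative part of Theorem 3.4(b)

Here the example is visible in the amplitude, but its contribution is in quadrature with that of the background. We first show that $f[w]$ has only low angular frequencies.

**Lemma 4.4.** *Let $I,J$ be closed arcs with $e(\theta)\ne-e(\varphi)$ on $I\times J$, and let $\eta>0$. Then $f[w]=Q+O(\kappa^{-\infty})$ on $I\times J$, where $Q$ is a trigonometric polynomial with bounded coefficients and frequencies in $[-\eta\kappa,\eta\kappa]^2$.*

*Proof.* Take smooth cut-offs $\chi_I,\chi_J$ equal to $1$ on $I,J$, whose supports still contain no opposite pair. The $n$-th Fourier coefficient of $\chi_Jf[w](\theta,\cdot)$ is
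$$(2\pi)^{-3}\int w\psi_\theta\,b_n\,dx,\qquad b_n(x)=\int\chi_J(\varphi)e^{i\kappa x\cdot e(\varphi)-in\varphi}d\varphi .$$
For $|n|\ge2R\kappa$, integration by parts gives $b_n=O(|n|^{-\infty})$ on $\Omega$.

For $\eta\kappa\le|n|\le2R\kappa$, the set $\operatorname{WF}(b_n)$ consists of points $(x,e(\varphi))$ with $\varphi\in\operatorname{supp}\chi_J$ and $|x\cdot e'(\varphi)|\ge\eta$. For such a point, $(x,-e(\varphi))\notin\Lambda(\theta_*)$ whenever $\theta_*\in\operatorname{supp}\chi_I$. So the coefficient is negligible, by Lemma 4.1 and (W2).

By reciprocity, the same holds in the variable $\theta$. Thus the Fourier coefficients of $\chi_I(\theta)\chi_J(\varphi)f[w]$ are $O((|n_1|+|n_2|)^{-\infty})$ outside $[-\eta\kappa,\eta\kappa]^2$. Let $Q$ be the sum of the other terms. ∎

The directions of the vectors in $\overline B-\overline\Omega$ form a closed arc $\Gamma$ of length less than $\pi$, which contains $0$. It misses one of $\pm\pi/2$. After a reflection in the $x_1$-axis, if necessary, $\Gamma$ is disjoint from $[\pi/2,\pi]$.

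Put $n=\lfloor L/r\rfloor+1$ and $\ell=2L/n$. Then
$$\mu<2rL/(L+r)\le\ell<2r .$$
Take $\theta_0=\pi$, and $\varphi_0\in(\pi/2,\pi)$ with $\sin\varphi_0=\mu/\ell$. The points $x^\pm=z\pm\frac\ell2e(\varphi_0)$ lie in $B$, and
$$(x^\pm\cdot e'(\theta_0),\ x^\pm\cdot e'(\varphi_0))=(\mp\mu/2,\ -n\mu/2).$$
Let $S$ be the union of the closed squares of side $4\eta$ centred at the two points on the right. For small $\eta$ and short arcs $I,J$, conditions (4.3) and (4.4) hold, and $I\cup J$ is disjoint from $\Gamma$. Define
$$T(\theta,\varphi)=i\,t_\kappa\,\zeta_1(\theta)\zeta_2(\varphi)\,Q(\theta,\varphi)\,\sin(M_\kappa\theta/2)\,e^{-inM_\kappa\varphi/2},$$
with $t_\kappa>0$ chosen so that $\sup|T|=1$. By (2.2) and (2.9), $|Q|\asymp\kappa^{-\beta}$ on $I\times J$. Hence $t_\kappa\asymp\kappa^\beta$, and $T$ has the form (4.5) for large $\kappa$.

For $y\in\overline\Omega$, the wave front set of $G(\cdot-y)$ above $B$ has $\xi\in e(\Gamma)$. For such $\xi$, the equation $\xi+e(\varphi_*)=e(\theta')+e(\varphi')$ has no solution with $(\theta',\varphi')\in I\times J$. By (W2) and (4.7), $h\,G(\cdot-y)$ is silent, uniformly in $y$.

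Now (4.2) gives the hypothesis of Lemma 4.3. Moreover, the scattered parts of $\psi_\theta$ and $\psi_\varphi$ are superpositions of the functions $G(\cdot-y)$, so they contribute negligibly to $\int h\psi_\theta\psi_\varphi$. Therefore
$$f[w\pm v]=f[w]\pm\varepsilon\kappa^{-m}\big(T(\theta,\varphi)+T(\varphi,\theta)\big)+O(\kappa^{-\infty}).$$

For $\theta\in\Theta_\kappa$ we have $\sin(M_\kappa\theta/2)=0$ and $e^{-inM_\kappa\theta/2}=\pm1$. So $T(\theta,\varphi)=0$, and $T(\varphi,\theta)$ is an imaginary multiple of $Q(\varphi,\theta)$. By Lemma 4.4 and reciprocity,
$$f[w\pm v]=(1\pm ib)\,f[w]+O(\kappa^{-\infty})\qquad\text{on }\Theta_\kappa\times\mathbb T,$$
with a bounded real function $b$. Thus $v_1=v$ and $v_2=-v$ satisfy (2.6). ∎

## 5 Conclusions

Reference [7] lowers the number of measured cross sections from three to one. Under (2.1)–(2.4), that one cross section can be restricted to $(4/\pi+\eta)\kappa r$ incident directions, for any $\eta>0$, without losing resolution. The constant $4/\pi$ cannot be lowered by another algorithm, by more detectors or by measuring phases. The equispaced grid does not attain it.

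The results have the following limits.

* They are two-dimensional and asymptotic, and the constant in (2.5) is not explicit.
* The examples give negligible differences in the data, not exact equality. Those of Section 4 are complex-valued, with no sign condition on $\operatorname{Im}v$.
* We do not claim that the iteration of [7] converges on the grid (3.2).
* We do not treat the box background of [7], the case $m\le\beta$, or the range $2rL/(L+r)\le\mu\le2r$ in Theorem 3.4(b).

## Appendix A Proof of Lemma 3.2

Put $A=\arcsin\min(1,a/r)$. For $\theta,\varphi\in\mathcal L$ at distance $\alpha\in(0,\pi)$, write $\alpha'=\min(\alpha,\pi-\alpha)$, $A_1=A(\theta)$ and $A_2=A(\varphi)$. Suppose that $A_1+A_2<\alpha'$. Then the largest value of $|x|^2/r^2$ on $\Pi(\theta,\varphi;a(\theta),a(\varphi))$ is
$$\frac{\sin^2A_1+\sin^2A_2+2\sin A_1\sin A_2\cos\alpha'}{\sin^2\alpha'}\le\frac{\sin^2(A_1+A_2)}{\sin^2\alpha'}<1.$$
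Here we used the identity $\sin^2A_1+\sin^2A_2+2\sin A_1\sin A_2\cos(A_1+A_2)=\sin^2(A_1+A_2)$. So if the lemma fails, then
$$A(\theta)+A(\varphi)\ge\min(\alpha,\pi-\alpha)\qquad\text{for all }\theta,\varphi\in\mathcal L\text{ at distance }\alpha<2\pi/3. \tag{A.1}$$

**Sublevel sets.** We claim that $Y_t=\{\theta\in\mathcal L:A(\theta)<t\}$ has measure at most $4t$ for $0<t<\pi/4$. We may assume that $Y_t$ is non-empty.

Let $t\le\pi/6$. By (A.1), each distance between points of $Y_t$ is less than $2t$ or at least $2\pi/3$. Since $4t\le2\pi/3$, being at distance less than $2t$ is an equivalence relation on $Y_t$. Each class lies in an arc of length $2t$, so the claim holds if there are at most two classes. Otherwise, any three points from different classes are equally spaced on $\mathbb T$, and $Y_t$ consists of three points.

Let $\pi/6<t<\pi/4$. Then $\pi-2t<2\pi/3$, so no distance in $Y_t$ lies in $[2t,\pi-2t]$. The image $Y$ of $Y_t$ in $\mathbb R/\pi\mathbb Z$ is therefore disjoint from $Y+[2t,\pi-2t]$. Cutting the circle at a point of $Y$ shows that this sum has measure at least $|Y|+\pi-4t$. Hence $2|Y|+\pi-4t\le\pi$, and $|Y_t|\le2|Y|\le4t$.

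**Integration.** Put $b(\theta)=\min(A(\theta),A(\theta+\pi/2),\pi/4)$ and $g(t)=\sin t+\cos t$. By (A.1) with $\alpha=\pi/2$,
$$\sin A(\theta)+\sin A(\theta+\pi/2)\ge g(b(\theta))\qquad\text{almost everywhere}.$$
The claim gives $|\{b\ge t\}|\ge2\pi-8t$. Since $g$ increases on $[0,\pi/4]$,
$$\frac2r\int a\ \ge\ \int g(b)\,d\theta\ \ge\ 2\pi+\int_0^{\pi/4}g'(t)(2\pi-8t)\,dt\ =\ 8\int_0^{\pi/4}g(t)\,dt\ =\ 8 .$$
This contradicts $\int a<4r$. ∎

## Appendix B Proof of Theorem 3.3 and of the positive parts of Theorem 3.4

**Lemma B.1.** *Let the scheme be as in Theorem 3.3, and let $\tau\in(0,1)$. There is $C$ such that for large $\kappa$, all $h\in L^1$ supported in $D$ and all $U\in w+\mathcal V$,*
$$\sup_{|p|\le2\tau\kappa}|\widehat h|\le C\max_{p\in p(\mathcal M_\kappa)}\langle p\rangle^\beta\big|\operatorname{Re}\big(\widehat h(p)\overline{\widehat U(p)}\big)\big|+C\kappa^{-1}\|\widehat h\|_\infty. \tag{B.1}$$

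*Proof.* Suppose that (B.1) fails with $C=n$ for some $\kappa_n\to\infty$, $h_n$ and $U_n$. We pass to subsequences freely.

**A limit function.** Put
$$\omega_n(p)=\big(1+\kappa_n^{-1/2}(|p|-2\tau\kappa_n)_+\big)^{-4},$$
and normalize $\sup\omega_n|\widehat h_n|=1$. Then the maximum in (B.1) tends to zero, and $\|\widehat h_n\|_\infty\le\kappa_n$.

Choose $p_n$ with $\omega_n(p_n)|\widehat h_n(p_n)|\ge1/2$. Then $\omega_n(p_n)\ge1/(2\kappa_n)$, so $|p_n|\le2\tau\kappa_n+O(\kappa_n^{3/4})$. The functions
$$H_n(q)=\omega_n(p_n)\,\widehat h_n(p_n+q)$$
have spectrum in $\overline D$ and satisfy $|H_n(q)|\le(1+\kappa_n^{-1/2}|q|)^4$. They converge locally uniformly to a function $H$ with spectrum in $\overline D$, with $|H|\le1$ and $|H(0)|\ge1/2$.

**The limit of the data is not zero.** Suppose first that $|p_n|\to\infty$. By (2.2) and $m>\beta$, we have $\langle p_n+q\rangle^\beta\widehat U_n(p_n+q)\to c_w$ locally uniformly. Put $F=\operatorname{Re}(\overline{c_w}H)$. The functions $H$ and $\overline H$ have spectra in the disjoint sets $\overline D$ and $-\overline D$, so $F\ne0$.

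Suppose next that $p_n\to p_*$. Then $\widehat U_n(p_n+\cdot)\to W_0+W_1$, where $W_0=\widehat w(p_*+\cdot)$ and $W_1$ is bounded with spectrum in $\overline D$. Put $F=\operatorname{Re}\big(H\,\overline{(W_0+W_1)}\big)$. The term $H\overline{W_0}$ is non-zero by analyticity, and has spectrum in $\overline D-\overline\Omega$. This convex set is at distance more than $\operatorname{diam}D$ from the origin. It is therefore disjoint from $\overline\Omega-\overline D$ and $\overline D-\overline D$, which contain the spectra of the other terms. Again $F\ne0$.

In both cases, $F$ is bounded and has spectrum in $\{|x|\le R\}$. It vanishes at all limit points of the sets $p(\mathcal M_{\kappa_n})-p_n$. The samples on each measured Ewald circle are equally spaced, at arc length at most $2\pi/(3R)<\pi/R$. By Section 2.3, $F$ vanishes on every line that is a limit of measured Ewald circles translated by $-p_n$.

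**The case $|p_n|=o(\kappa_n)$.** Fix $q$. The point $p_n+q$ lies on the Ewald circle of some direction. A rotation about the origin through an angle $O(1/\kappa_n)$ takes this circle to a measured one, and moves the point by $o(1)$. So a limit line passes through $q$. Hence $F=0$, a contradiction.

**The case $|p_n|/\kappa_n\to\rho\in(0,2\tau]$.** Write $p_n=p(\theta_n,\varphi_n)$, with $\theta_n\to\theta$ and $\varphi_n\to\varphi$. Then $e(\theta)\ne\pm e(\varphi)$, and
$$p(\theta_n+s/\kappa_n,\ \varphi_n+t/\kappa_n)-p_n\to se'(\theta)+te'(\varphi).$$
The sets $\kappa_n(\Theta_{\kappa_n}-\theta_n)$ and $\kappa_n(\Theta_{\kappa_n}-\varphi_n)$ converge locally to progressions of steps $\pi/a(\theta)$ and $\pi/a(\varphi)$. Since $p$ is symmetric, either angle may be the incident one. So $F$ vanishes on both families of lines in Lemma 2.2.

The spectrum of $F$ lies in
$$K=\operatorname{conv}(\overline D\cup-\overline D)\subset\{|x_2|\le r\}.$$
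By continuity of $a$, there is $r'>r$ with $a\ge r'|\cos|$ on $\mathbb T$. The point $(0,r')$ then lies in $\Pi(\theta,\varphi;a(\theta),a(\varphi))$ but not in $K$. Lemma 2.2 gives $F=0$, a contradiction. ∎

*Proof of Theorem 3.3.* Let $h=v_1-v_2$. Denote the left side of (2.5) by $X$, and the maximum on its right side by $\delta$. By (B.1) and (2.10),
$$X\le C\delta+C\kappa^{-1/2}\|\widehat h\|_\infty .$$
By (2.3), $\|\widehat h\|_\infty\le X+C\kappa^{-m}$. For large $\kappa$ the term $C\kappa^{-1/2}X$ is absorbed, which gives (2.5). ∎

*Proof of the positive parts of Theorem 3.4.* The equispaced scheme has profile $\mu/2$, so part (b) follows from Theorem 3.3.

For part (a), repeat the proof of Lemma B.1 with data term $\max|\widehat h|$ and with $F(q)=e^{-iz\cdot q}H(q)$. This function is non-zero and has spectrum in $K=\{|x|\le r\}$. The rhombus $\Pi(\theta,\varphi;\mu/2,\mu/2)$ has a vertex at distance at least $\mu/\sqrt2>r$ from the origin, so Lemma 2.2 applies. We conclude as above, using (2.9) in place of (2.10). ∎

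## Appendix C Proof of Theorem 3.5

(a) Apply Section 4.3 with zero background. It gives $v$ satisfying (4.8) such that $v\,e^{i\kappa x\cdot e(\theta)}$ is silent for $\theta\in\Theta_\kappa$. In other words, $\widehat v$ is negligible on all measured Ewald circles. For the actual background, (2.10) then gives
$$\langle p\rangle^\beta\,|\sigma[v+w]-\sigma[w]|\le C\kappa^{-m-1/2}\qquad\text{on }\mathcal M_\kappa .$$
So (2.5) would imply $\kappa^{-m}\le C\kappa^{-m-1/2}$, which is false for large $\kappa$.

(b) For the lower bound, apply the same construction to $\Theta_\kappa\cup(\Theta_\kappa+\pi)$, which has at most $2M_\kappa$ points. Since $p(\theta+\pi,\varphi+\pi)=-p(\theta,\varphi)$, the function
$$\widehat{\operatorname{Re}v}(p)=\tfrac12\big(\widehat v(p)+\overline{\widehat v(-p)}\big)$$
is negligible on the measured circles. By (4.3), its two terms are concentrated on disjoint sets, so its supremum on $|p|\le2\tau\kappa$ is still of order $\kappa^{-m}$. The argument of (a) now applies to $\operatorname{Re}v\in\mathcal V$.

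For the upper bound, note that the grid $\mathcal M_\kappa$ of (3.2) is invariant under $(\theta,\varphi)\mapsto(\theta+\pi,\varphi+\pi)$. For real $h$ and $U$, the function $\operatorname{Re}\big(\widehat h\,\overline{\widehat U}\big)$ is even. So the maximum in (B.1) is unchanged when $\theta$ is restricted to $[0,\pi)$. The proof of Theorem 3.3 then gives (2.5). ∎
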